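\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Transmit-Only Event-Triggering Approaches the Optimal Centralized Decay Rate under Per-Sensor Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a plant under a fixed sample-and-hold state feedback, with each state component sent to the controller by a separate sensor. Each sensor has a budget on its minimum inter-transmission time, burst size and average rate. We show that the supremum of the local exponential decay rates attainable within these budgets is the same for sensors with no receivers and no common time origin as for a centralized scheduler that knows the whole state. The dynamics are assumed to be locally Lipschitz, differentiable at the origin, and globally asymptotically stable under continuous feedback. The sensors coordinate through the plant, using only the timing of their samples, and tolerate sufficiently small clock drift. The region of attraction can be made to contain any given compact set. It is the whole space under input-to-state stability with respect to measurement errors, an assumption that cannot be dropped. The budgets are met at all times from small initial states, and after a finite transient otherwise. For linear systems they are always met, and the loop is input-to-state stable with respect to disturbances and sensor noise. Overshoots and disturbance gains are not claimed to match the centralized ones.
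\end{abstract}

\section{Introduction}

Event-triggered control saves communication by letting the state of the plant decide when it is sampled \cite{tabuada,intro}. When the sensors are in different places, none of them knows that state. One remedy is to have the controller send information back to them \cite{mazotabuada,mazocao}. Each sensor then needs a receiver, and the energy to keep it on.

Tallapragada and Chopra \cite{tc} showed that receivers are not needed for stability. Their triggers use local measurements and a timer, and give semi-global asymptotic stability with positive inter-transmission times. They also proposed a variant with a downlink from the controller, which in simulation reduced the transmissions of one sensor by a factor of about twelve. They left it open to quantify the benefit of listening, and pointed to the lack of tools for comparing average inter-transmission times. Behind their question is a more basic one. If both architectures are designed as well as possible, how much is lost by removing the receivers?

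The main contribution of this paper is to show that, in terms of decay rate and per-sensor traffic, nothing is lost. Fix the feedback law and a transmission budget for each sensor. We define a number $\lambda^*$ from the linearized loop and show that no scheduler, whatever it knows, attains a local decay rate above $\lambda^*$ (Theorem~\ref{thm:upper}). We then construct triggers that attain any positive rate below $\lambda^*$ within the same budgets, with no receivers and with unsynchronized, slightly drifting clocks (Theorem~\ref{thm:main}). This needs local Lipschitz continuity, differentiability at the origin and global asymptotic stability of the continuous-time loop. The stabilization is semi-global, and global under Input-to-State Stability (ISS) with respect to measurement errors. From large initial states of a nonlinear plant, the budgets may be exceeded for a finite time. Without ISS, receivers can be indispensable for global stability (Theorem~\ref{thm:counter}). These results identify a limit of performance. The construction has very large constants and is not offered as a practical design.

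Many decentralized or asynchronous triggers have appeared since \cite{tc}, for example those based on small-gain arguments and dynamic triggering variables \cite{liujiang,dolk,williams}. They give sufficient conditions for stability or for a gain bound, and are not compared with the best possible scheduler. Gleizer, Madnani and Mazo \cite{gleizer} do optimize the average inter-sample time, for linear systems with centralized, synchronous sampling subject to the deadlines of a reference trigger. Han, Effros and Murray \cite{han} exhibit savings from a downlink in certain estimation problems. We know of no earlier result that equates the decentralized and centralized optima for a fixed sample-and-hold controller.

Signalling through the plant is an old idea \cite{witsenhausen,andersonmoore} that is still being developed \cite{chen}. So is the decomposition of a plant into strongly connected subsystems \cite{corfmat}. Closest in spirit is the work of Matveev and Savkin \cite{matveev} on multi-sensor data rates, where the controller can reach the sensors through the plant. In these works the control input is designed to carry messages. Here the controller is given, and a sensor may only send its true reading. It therefore cannot signal at all while that reading is constant, and it does not know when the others will transmit. We also borrow the use of timing to carry information \cite{khojasteh}, finite covers from switched systems \cite{jungers}, residual filters from fault detection \cite{chow}, codes for unsynchronized users \cite{massey,chung} and deadband triggers \cite{otanez}.

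Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:main} proves the centralized bound and builds the decentralized triggers. Section~\ref{sec:lti} treats Linear Time Invariant (LTI) systems, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes.

\section{Problem Setup}
\label{sec:setup}

Consider a plant $f$ in feedback with a given control law $k$,
\begin{equation}
\dot x=f(x,k(v))=:F(x,v),\qquad x,v\in\R^n. \label{eq:plant}
\end{equation}
Here $v_i$ is the last value received from sensor $i$. A \emph{schedule} $\sigma=(\sigma_1,\dots,\sigma_n)$ consists of locally finite sets of transmission times. The signal $v$ is piecewise constant and left-continuous, and $v_i$ changes only through
\begin{equation*}
v_i(t^+)=x_i(t),\qquad t\in\sigma_i .
\end{equation*}
The state of the loop is $z=(x,v)$.

A \emph{budget} consists of numbers $T_i>0$, $b_i\ge1$ and $r_i>0$. A schedule is \emph{admissible} if, for all $i$ and all $s\le t$,
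\begin{equation}
\#(\sigma_i\cap[s,t])\le\min\Big\{1+\frac{t-s}{T_i},\ b_i+r_i(t-s)\Big\}. \label{eq:budget}
\end{equation}
Thus $T_i$ is a minimum inter-transmission time, $r_i$ an average rate and $b_i$ a burst size. Put
\begin{equation*}
g=\max_i\max\{T_i,\ b_i/r_i\}.
\end{equation*}
Summing \eqref{eq:budget} shows that a union of admissible sets, separated from one another by gaps of length at least $g$, is admissible.

A \emph{scheme} is any assignment of a schedule to each initial state. This covers centralized triggers, self-triggers and triggers with a downlink. A scheme \emph{attains the rate} $\lambda>0$ if there are $M,\rho>0$ such that, whenever $|z(0)|\le\rho$, the schedule is admissible and
\begin{equation*}
|z(t)|\le Me^{-\lambda t}|z(0)|,\qquad t\ge0 .
\end{equation*}

Sensor $i$ has a clock $\theta_i$, whose reading is called its \emph{local time}. The clocks have \emph{drift at most $\eta$} if they are Lipschitz and $|\dot\theta_i-1|\le\eta$. The offsets $\theta_i(0)$ are always arbitrary and unknown. A \emph{transmit-only trigger} decides when sensor $i$ transmits from its local time and the past of $x_i$ and $v_i$ alone. Its budget is counted in local time, which makes no difference when $\eta=0$.

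The problem is to determine which rates transmit-only triggers can attain, and with what region of attraction.

Throughout, $|\cdot|$ is the Euclidean norm or its induced norm, and $\|d\|_J=\sup_{t\in J}|d(t)|$. Once a rate $\lambda$ is fixed, we write
\begin{equation*}
\|d\|_{s,t}=\sup_{s\le t'\le t}e^{\lambda(t'-s)}|d(t')| .
\end{equation*}

\section{Decentralized Event-Triggering\\ without Receivers}
\label{sec:main}

We use the following assumptions. The third is needed only for global stability.

\begin{enumerate}[label={\textbf{(A\arabic*)}}]
\item $F$ is locally Lipschitz, $F(0,0)=0$, and $F$ is differentiable at $(0,0)$, with partial derivatives $\bar A$ in $x$ and $\bar G$ in $v$.
\item There is a positive definite, proper, continuously differentiable $V$ with $\nabla V(x)F(x,x)<0$ for $x\ne0$.
\item For this $V$ there are $\alpha,\gamma\in\mathcal K_\infty$ such that $\nabla V(x)F(x,v)\le-\alpha(|x|)$ whenever $\gamma(|v-x|)\le|x|$.
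\end{enumerate}

Assumption (A2) is the Lyapunov form of global asymptotic stability under continuous feedback, and (A3) is ISS with respect to measurement errors. Let $S(c)=\{x:V(x)\le c\}$.

Most of the analysis concerns systems of the form
\begin{equation}
\begin{gathered}
\dot\xi=A\xi+Gv+w,\qquad y=C\xi+\nu,\\
v_i(t^+)=y_i(t)\quad(t\in\sigma_i),
\end{gathered} \label{eq:lin}
\end{equation}
in which sensor $i$ measures $y_i$. We write $z=(\xi,v)$ and $d=(w,\nu)$, where $w$ is measurable and locally bounded and $\nu$ is continuous. The case $(A,G,C)=(\bar A,\bar G,I)$ is called the \emph{perturbed linearization}. It contains \eqref{eq:plant}, with $\nu=0$ and $w=F(x,v)-\bar Ax-\bar Gv=o(|z|)$.

\subsection{Centralized Scheduling}

\begin{lemma}
\label{lem:growth}
For each system \eqref{eq:lin} there are $\kappa\ge1$ and $a\ge0$ such that, for every schedule and all $s\le t$,
\begin{equation*}
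|z(t)|\le\kappa e^{a(t-s)}\big(|z(s)|+\|d\|_{[s,t]}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Each $v_i(t)$ equals $v_i(s)$ or a value of $y_i$ on $[s,t]$. Hence $|v(t)|$ and $|\dot\xi(t)|$ are bounded by a constant times $|z(s)|+\|\xi\|_{[s,t]}+\|d\|_{[s,t]}$. Apply Gronwall's inequality to $\|\xi\|_{[s,t]}$.
\end{proof}

For a given schedule, \eqref{eq:lin} is linear, so the lemma also bounds the effect of $d$ on a solution. Let $\Phi_\sigma(H)$ be the matrix that takes $z(0)$ to $z(H)$ in the linearization with $d=0$. Define
\begin{align}
\mu(H)&=\sup_{|\zeta|=1}\ \inf_{\sigma\text{ admissible}}|\Phi_\sigma(H)\zeta|, \label{eq:mu}\\
\lambda^*&=\limsup_{H\to\infty}\ -\frac1H\ln\mu(H). \notag
\end{align}
The value $\lambda^*=+\infty$ is allowed. The schedule in \eqref{eq:mu} may depend on the entire initial state.

\begin{theorem}
\label{thm:upper}
Assume (A1). If some scheme attains the rate $\lambda$ for \eqref{eq:plant}, then $\lambda\le\lambda^*$.
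\end{theorem}

\begin{proof}
Fix $H$ and a unit vector $\zeta$. Let $\sigma$ be the schedule that the scheme uses from $z(0)=\epsilon\zeta$. Then $|z|\le M\epsilon$, so $\|w\|_{[0,H]}=o(\epsilon)$ as $\epsilon\to0$. Lemma~\ref{lem:growth} gives $|\Phi_\sigma(H)\zeta|\le Me^{-\lambda H}+o(1)$. Hence $\mu(H)\le Me^{-\lambda H}$ for every $H$.
\end{proof}

\subsection{Communication through the Plant}

In this subsection and the next two, fix $0<\lambda<\lambda^*$. We first determine which sensors have to cooperate. Draw an edge $j\to i$ if entry $(i,j)$ of $(sI-\bar A)^{-1}\bar G$ is not identically zero. Number the strongly connected components $\mathcal C_1,\dots,\mathcal C_p$ so that no edge leads to an earlier component.

\begin{lemma}
\label{lem:blocks}
After an orthogonal change of coordinates, the state of the perturbed linearization splits into parts $z_l=(\xi_l,v_{\mathcal C_l})$, $1\le l\le p$. Each $z_l$, with the measurements of the sensors in $\mathcal C_l$, obeys a system \eqref{eq:lin} whose input is bounded by a constant times $|d|+\sum_{l'<l}|z_{l'}|$. For this system:
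\begin{enumerate}[label=(\roman*)]
\item $(A,C)$ is observable;
\item the graph of $C(sI-A)^{-1}G$ is strongly connected;
\item the quantity \eqref{eq:mu} is at most $\mu(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal N_l$ be the unobservable subspace of $\bar A$ for the outputs $x_i$, $i\in\mathcal C_1\cup\dots\cup\mathcal C_l$. These subspaces are $\bar A$-invariant and decrease from $\mathcal N_0=\R^n$ to $\mathcal N_p=\{0\}$. By the numbering, column $j$ of $\bar G$ lies in $\mathcal N_l$ whenever $j$ belongs to a component later than $\mathcal C_l$.

Let $\xi_l$ be the orthogonal projection of $x$ on $\mathcal N_{l-1}\cap\mathcal N_l^\perp$. Then neither $\dot\xi_l$ nor $x_i$, $i\in\mathcal C_l$, involves any $z_{l'}$ with $l'>l$. The terms with $l'<l$ are absorbed into $w$ and $\nu$. The resulting $A$ represents $\bar A$ on $\mathcal N_{l-1}/\mathcal N_l$, which gives (i). The columns of $\bar G$ indexed by $\mathcal C_l$ lie in $\mathcal N_{l-1}$, and the outputs indexed by $\mathcal C_l$ vanish on $\mathcal N_l$. So the transfer functions within $\mathcal C_l$ are unchanged, which gives (ii). If $d=0$ and the earlier parts start at zero, they stay at zero under every schedule. Since $|z_l|\le|z|$, (iii) follows.
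\end{proof}

Now fix one of these systems and drop the index $l$. Let $N=\dim\xi$. Number its sensors $1,\dots,q$ so that each $i>1$ has a \emph{parent} $\pi(i)<i$ with $\pi(i)\to i$. Sensor 1 is the \emph{leader}.

Let $\chi(s)=\det(sI-A)$, and let $p_{ij}(s)$ be the entries of $C\operatorname{adj}(sI-A)G$, so that $p_{ij}\ne0$ exactly when $j\to i$. (If $N=0$, then $q=1$, $\chi=1$ and $p_{11}=0$.) Write $D=d/dt$. Applying $DC\operatorname{adj}(DI-A)$ to $(DI-A)\xi=Gv+w$ gives, in the sense of distributions,
\begin{equation}
D\chi(D)y_i=\sum_j p_{ij}(D)\,Dv_j+\mathcal L_i d, \label{eq:io}
\end{equation}
where $\mathcal L_i$ is a differential operator with constant coefficients. Here $Dv_j$ is a sum of point masses with weights $\Delta_j(t)=v_j(t^+)-v_j(t)$. A transmission is \emph{void} if its weight is zero.

By \eqref{eq:io}, an isolated transmission that is not void leaves a trace at every out-neighbor of the sender. The difficulty is that a sensor cannot force its own transmissions to be non-void. We construct a joint pattern that does so.

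Let $\mathcal E$ be the space of solutions of $D\chi(D)y=0$. It has dimension $N+1$ and contains the constants. Put $Q=N+2$. Choose $\ell\ge g+2$ such that, for each $h\in\{\ell,Q\ell,\dots,Q^{q-1}\ell\}$, the map $s\mapsto e^{sh}$ is injective on the roots of $s\chi(s)$. Only countably many $\ell$ are excluded.

For these $h$, an element of $\mathcal E$ that vanishes at $N+1$ consecutive points of spacing $h$ is zero. Indeed, its samples obey a recurrence of order $N+1$, so they all vanish, and the sampled modes are linearly independent. This property is the nonvanishing of a determinant, and $\mathcal E$ is translation invariant. Hence there is $\tau_0\in(0,1/4)$ such that it persists when each point is moved by at most $\tau_0$.

Given a sensor $j$, list the sensors as $j_1=j,j_2,\dots,j_q$ so that each $j_l$ with $l>1$ has an edge to an earlier one. A \emph{probe for $j$} is the following pattern of length $L=Q^q\ell$. For $1\le m<Q^q$, there is one transmission at time $m\ell$. It is made by $j_l$, where $Q^{l-1}$ is the largest power of $Q$ dividing $m$. The probe is \emph{executed} on $[u,u+L]$ if the transmissions in that interval are exactly these, the $m$th being within $\tau_0$ of $u+m\ell$.

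\begin{lemma}
\label{lem:probe}
Suppose that a probe for $j$ is executed on $[u,u+L]$, and put $Z=|z(u+L)|$.
\begin{enumerate}[label=(\roman*)]
\item If $d=0$ and all the values sent by $j$ in the probe are equal, then $Z=0$.
\item For each $R>0$ there is $c_R>0$, independent of the execution, with the following property. If $Z>0$, $|z(u)|\le RZ$ and $\|d\|_{[u,u+L]}\le c_RZ$, then two consecutive values sent by $j$ in the probe differ by at least $c_RZ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_m$ be the time of the $m$th transmission and let $I=(t_1,u+L)$. We show by induction on $l$ that the transmissions of $j_l$ in $I$ are void and that $y_{j_l}$ is constant on $I$.

For $l=1$ they are void by hypothesis. For $l>1$, sensor $j_l$ has an edge to a sensor whose output is already known to be constant on $I$. No two transmissions are simultaneous, so \eqref{eq:io} shows that those of $j_l$ are void.

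The times $t_m$ with $m$ divisible by $Q^l$ cut $[t_1,u+L]$ into closed intervals. In the interior of each, only $j_1,\dots,j_l$ transmit, and these transmissions are void. By \eqref{eq:io}, $y_{j_l}$ agrees there with an element of $\mathcal E$. Each interval contains $N+1$ transmissions of $j_l$, with nominal spacing $Q^{l-1}\ell$, and they all carry the same value. So $y_{j_l}$ is constant on each interval, and by continuity on $I$. This completes the induction.

Thus $y$ is constant and equal to $v$ just before $u+L$. If no further transmission occurred, this would remain true by analyticity. Hence every further transmission, under any schedule, is void, and $v$ never changes. But Lemma~\ref{lem:blocks}(iii) and $\lambda^*>0$ imply that every state can be brought arbitrarily close to zero. Therefore $v=0$ and $y\equiv0$. Observability gives $\xi(u+L)=0$.

(ii) Otherwise, after scaling, there is a sequence of executions with $Z=1$, $|z(u)|\le R$, and with $d$ and all the differences tending to zero. Along a subsequence, the initial states and the times $t_m-u$ converge. The values sent and the final state depend continuously on these data and on $d$. The limit contradicts (i).
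\end{proof}

\subsection{Decentralized Asynchronous Event-Triggering}
\label{sec:design}

The idea of the design is that the leader estimates the state of its component, selects a long schedule that a centralized scheduler could use, and announces it through the plant. The announcement takes a time that does not grow with the length of the schedule. It does require the sensors to act in step. They achieve this through occasional coincidences of free-running timers, guaranteed by the following form of Kronecker's theorem.

\begin{itemize}
\item[(K)] Let $1/P_1,\dots,1/P_q$ be linearly independent over $\mathbb Q$, and let $\tau>0$. There is $T_*$ such that, for all real $o_1,\dots,o_q$, every interval of length $T_*$ contains a point within $\tau$ of each of the sets $o_i+P_i\Z$.
\end{itemize}
The uniformity holds because the orbit $(t/P_1,\dots,t/P_q)$ is dense in the torus. A finite segment of it is therefore as dense as we wish, and so is every translate of that segment.

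We now give the rules for one component.

\emph{1) Blocks.} A \emph{call by $j$} consists of $q+1$ successive probes for $j$ and has length $L_c=(q+1)L$. A \emph{block} is a call, a single probe for the leader, or an admissible schedule on $[0,H)$ taken from a finite \emph{library}. Every block is padded at both ends with a silence of length $L_c$. A \emph{round} consists of the calls by $1,\dots,q$, in this order. A \emph{frame} consists of a probe for the leader, a round and a library schedule. Its length is $P=H+L_0$, where $L_0=L+(3q+4)L_c$. A sensor \emph{runs} one of these patterns by making its own transmissions in it, according to its local time.

\emph{2) Library.} Fix $\lambda_1\in(\lambda,\lambda^*)$. Since $L_0$ does not depend on $H$, we can choose $H$ with
\begin{equation*}
\kappa^2e^{aL_0}\mu(H)<2\varepsilon,\qquad\text{where }\varepsilon=\tfrac18e^{-\lambda_1P}.
\end{equation*}
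Consider a frame with exact timing, $d=0$ and initial state $z$. Let $Yz$ be the vector of values sent by the leader in the opening probe, and $\Pi z$ the state at the end of that probe. Let $\Psi_m\Pi z$ be the state at the end of the frame when library schedule $m$ is used.

For each unit vector, some admissible schedule on $[0,H)$ reduces its norm below $2\varepsilon\kappa^{-2}e^{-aL_0}$. The same schedule works for nearby vectors. By compactness of the sphere and Lemma~\ref{lem:growth}, there is a finite library with
\begin{equation}
\min_m|\Psi_m\Pi z|\le2\varepsilon|z|\qquad\text{for all }z. \label{eq:library}
\end{equation}
Lemma~\ref{lem:probe}(i) gives $\ker Y\subset\ker\Pi$, so $\Pi=\Lambda Y$ for some matrix $\Lambda$. In each frame the leader collects its readings at its instants of the opening probe in a vector $\mathbf y$. It selects the index $m$ that minimizes $|\Psi_m\Lambda\mathbf y|$.

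Choose $\tau\in(0,\tau_0/3)$ so that moving each transmission of a frame by at most $3\tau$ changes each frame matrix $\Psi_m\Pi$ by at most $\varepsilon$, and changes $Y$ by at most $\varepsilon/(1+\max_m|\Psi_m\Lambda|)$. These matrices are continuous in the transmission times, even where times coincide, because the resets of different sensors commute.

\emph{3) Messages.} A \emph{message} is either a library index or a \emph{phase message}, that is, a point of a fixed finite $\tau/(2q)$-net of the circle $\R/P\Z$. To send the message $m$, sensor $j$ delays its own instants in its call by amounts in $(0,\tau)$. Let $\Omega_{j,m}\subset(0,L_c)$ be the resulting set of instants. The instants of the other sensors in this call are not delayed.

We choose the delays so that the distance between any two points of any $\Omega_{j,m}$ differs from
\begin{itemize}
\item the distance of every other pair in the same set or in another set $\Omega_{j',m'}$, and
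\item the distance between any two instants of one sensor in one block without delays.
\end{itemize}
This excludes only finitely many hyperplanes in the space of delays. Then choose $0<\delta<\tau/(14q)$ so that all these differences exceed $14\delta$.

\emph{4) Beacons and frames.} Put $\Gamma=2\kappa e^{(a+\lambda_1)P}$. Choose periods $P_i$ as in (K), with
\begin{equation}
\min_iP_i>\max\Big\{P,\ \frac{4q\ln\Gamma}{\lambda_1-\lambda}\Big\}, \label{eq:periods}
\end{equation}
and set $W=T_*+\max_iP_i+P+4$. Sensor $i$ runs a round, called a \emph{beacon}, from every local time in $P_i\Z$. It also keeps a \emph{phase} $\phi_i\in\R/P\Z$. It runs a frame from every local time congruent to $\phi_i$, unless that frame would meet one of its own beacons.

In a frame, a sensor sends its current library index and then runs its part of that library schedule. In a beacon, if its call begins at local time $u$, it sends the net point nearest to $\phi_i-u$. The content of a block is fixed when the block begins. The leader's phase never changes.

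\emph{5) Detection.} Fix a smooth $\varphi\not\equiv0$ supported in $(0,\delta)$. In local time, sensor $i$ computes the causal convolution $\hat y_i=(D\chi(D)\varphi)*y_i$. It also computes the maximum $\bar y_i$ of $|y_i|$ over the last $2W$ time units. A \emph{click} is a time at which
\begin{equation*}
|\hat y_i|>\vartheta\,\bar y_i ,
\end{equation*}
where $\vartheta>0$ is chosen below.

For each $u\in\delta\Z$, at local time $u+L_c$, sensor $i>1$ \emph{accepts} $(m,u)$ if at least $q+1$ points of $u+\Omega_{\pi(i),m}$ are within $4\delta$ of a click. An accepted library index becomes its current index. For an accepted phase message it stores $u+m$. At the start of each of its beacons, it sets $\phi_i$ to the last stored value.

Ties are broken in a fixed order. Indices and phases are initialized arbitrarily, and $y_i$ is taken to be zero before time $0$.

Whatever a sensor measures, its blocks are at least $2L_c$ apart, and its instants within a probe or call are at least $g$ apart. So \emph{the rules always prescribe an admissible schedule}. The next theorem shows that they also give the desired decay.

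\begin{theorem}
\label{thm:robust}
Assume (A1) and $0<\lambda<\lambda^*$. Let each component of the perturbed linearization use the rules above. The thresholds $\vartheta$ and constants $\eta\in(0,1/2]$ and $M$ can be chosen so that the following holds. If the clocks have drift at most $\eta$ and the transmissions in $[s,t)$ are those prescribed by the rules, then
\begin{equation}
\|z\|_{s,t}\le M\big(|z(s)|+\|d\|_{s,t}\big), \label{eq:iss}
\end{equation}
regardless of the measurements and transmissions before $s$.
\end{theorem}

\begin{proof}
Consider one component. We find $\Theta$, $\vartheta$ and $\eta$ such that, on every interval $J=[s,s+\Theta]$ on which the rules are followed,
\begin{equation}
|z(s+\Theta)|\le\max\big\{e^{-\lambda\Theta}|z(s)|,\ \|d\|_J/\eta\big\}. \label{eq:step}
\end{equation}
Iterating \eqref{eq:step}, and using Lemma~\ref{lem:growth} at intermediate times, gives \eqref{eq:iss} for this component. By Lemma~\ref{lem:blocks}, induction over the components then gives \eqref{eq:iss} for the whole system.

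The length $\Theta$ is chosen first, by a condition in Step 6 that involves neither $\vartheta$ nor $\eta$. Then $\vartheta$ is chosen, and finally $\eta$ is taken small enough. If $q=1$, Steps 2--4 are not needed.

\emph{Step 1: every executed probe is excited.} Suppose that \eqref{eq:step} fails. The rules are invariant under scaling, so we may assume $|z(s+\Theta)|=1$. Then $|z(s)|<e^{\lambda\Theta}$ and $\|d\|_J<\eta$. Apply Lemma~\ref{lem:growth} on $[s,t]$ and on $[t,s+\Theta]$. For small $\eta$ we obtain
\begin{equation}
\|d\|_J\le c_1\le|z(t)|\le c_2,\quad |y(t)|\le c_2\quad(t\in J), \label{eq:two}
\end{equation}
with $c_1,c_2>0$ independent of $\vartheta$ and $\eta$. By Lemma~\ref{lem:probe}(ii), there is $c_3>0$, also independent of them, such that for small $\eta$ every probe for a sensor $j$ executed in $J$ contains two consecutive values of $j$ that differ by at least $c_3$.

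For the analysis, subtract a constant from each clock so that $|\theta_i(t)-t|\le\delta$ on $J$. This is possible when $\eta\Theta\le\delta$, and it only translates the phases and the lattices $P_i\Z$ and $\delta\Z$.

Call a round \emph{joint} if all sensors run it from local times within $\tau$ of a common time. Each of its transmissions is then within $2\tau+\delta\le3\tau$ of its nominal time, and the padding keeps all other transmissions away from its probes. So all its probes are executed. By (K), every subinterval of $J$ of length $W$ contains a joint beacon at distance at least 1 from its ends. This is true whatever the sensors have accepted, since beacon times are never adjusted.

\emph{Step 2: clicks are reliable after $s+3W$.} At such times, the window that defines $\bar y_i$ lies in $J$ and contains an executed probe for $i$. Hence
\begin{equation*}
c_3/2\le\bar y_i\le c_2 .
\end{equation*}
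Computing the convolution in local time instead of true time changes it by $O(\eta)$. So \eqref{eq:io} gives, at true time $t$,
\begin{equation*}
\hat y_i(t)=\sum_j\sum_{t'\in\sigma_j}\Delta_j(t')\,\big(p_{ij}(D)\varphi\big)(t-t')+O(\eta),
\end{equation*}
with a constant independent of the schedule and of $\vartheta$.

Let $\beta=\min_{i>1}\max|p_{i\pi(i)}(D)\varphi|$. It is positive, because a nonzero function of compact support solves no nontrivial homogeneous linear equation with constant coefficients. Set $\vartheta=\beta c_3/(4c_2)$. Take $\eta$ so small that the error term is less than both $\vartheta c_3/2$ and $\beta c_3/2$. Then:
\begin{enumerate}[label=(\alph*)]
\item a click at time $t$ implies a transmission by one of the $q$ sensors in $[t-\delta,t]$;
\item a transmission of $\pi(i)$ at time $t'$ in an executed probe, with $|\Delta_{\pi(i)}(t')|\ge c_3$, causes a click of $i$ in $[t',t'+\delta]$.
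\end{enumerate}
In (b) we used that no other transmission is within $\delta$ of $t'$.

\emph{Step 3: messages are reliable after $s+4W$.} Suppose that $i$ accepts $(m,u)$. By (a), and allowing $\delta$ for each of two clocks, $q+1$ points of $u+\Omega_{\pi(i),m}$ are each within $7\delta$ of the local time of some transmission. These transmissions are distinct, so two of them come from the same sensor. They are less than $2L_c$ apart, so they belong to the same block of that sensor. Their distance is within $14\delta$ of the distance between the corresponding two points of $\Omega_{\pi(i),m}$. By the choice of delays, they are those very two points of a call. Thus:
\begin{enumerate}[label=(\alph*),start=3]
\item if $i$ accepts $(m,u)$, then $\pi(i)$ began a call with message $m$ at a local time within $7\delta$ of $u$.
\end{enumerate}
This holds even when the sensors are out of step and their blocks overlap.

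Conversely, suppose that in a joint round $\pi(i)$ begins a call with message $m$ at local time $u'$. By Step 1 and (b), each of the $q+1$ probes of the call causes a click of $i$. These clicks are within $3\delta$ of $q+1$ different points of $u'+\Omega_{\pi(i),m}$. Taking the grid point $u$ nearest to $u'$, we obtain:
\begin{enumerate}[label=(\alph*),start=4]
\item in a joint round, every $i>1$ accepts its parent's message, and does so before its own call begins.
\end{enumerate}

\emph{Step 4: the phases agree.} We claim that, on the part of $J$ after $s+(2i+2)W$, the phase $\phi_i$ is within $(i-1)\tau/q$ of $\phi_1$. This is trivial for $i=1$.

Let $i>1$. By induction, the claim for $\pi(i)$ holds after $t_0=s+2iW$. There is a joint beacon in $[t_0+1,t_0+W-1]$, in which $i$ accepts a phase message by (d). By (c), this and every later accepted phase message comes from a call that the parent began after $t_0$. The stored value is therefore within $\tau/(2q)+7\delta\le\tau/q$ of the parent's phase at that call. Sensor $i$ starts a beacon within a further time $W$, which proves the claim.

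\emph{Step 5: most frames contract.} Consider the intervals $[u,u+P]$, with $u\equiv\phi_1$ modulo $P$, that lie in $[s+(2q+3)W,\ s+\Theta-1]$. Call such an interval \emph{regular} if it is at distance more than 1 from all beacons of all sensors.

On a regular interval, each sensor runs a frame from a local time within $\tau$ of $u$. The round of this frame is joint. By (c) and (d), the index $\hat m$ selected by the leader reaches every sensor and is not overwritten during the frame. All sensors therefore run library schedule $\hat m$, and every transmission of the frame is within $3\tau$ of its nominal time.

Write $z_0=z(u)$. For small $\eta$, the choice of $\tau$, Lemma~\ref{lem:growth} and \eqref{eq:two} give
\begin{align*}
|z(u+P)-\Psi_{\hat m}\Pi z_0|&\le2\varepsilon|z_0|,\\
|\Psi_m\Lambda\mathbf y-\Psi_m\Pi z_0|&\le2\varepsilon|z_0|\quad\text{for all }m .
\end{align*}
Since $\hat m$ minimizes $|\Psi_m\Lambda\mathbf y|$, \eqref{eq:library} yields
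\begin{align*}
|z(u+P)|&\le\min_m|\Psi_m\Pi z_0|+6\varepsilon|z_0|\\
&\le8\varepsilon|z_0|=e^{-\lambda_1P}|z_0| .
\end{align*}

\emph{Step 6: counting.} A beacon, enlarged by 1 at both ends, is shorter than $P$. So at most $2q(\Theta/\min_iP_i+2)$ of the intervals in Step 5 are not regular. By Lemma~\ref{lem:growth} and \eqref{eq:two}, each of these multiplies $|z|$ by at most $2\kappa e^{aP}=\Gamma e^{-\lambda_1P}$. The two remaining pieces of $J$ have total length at most $(2q+3)W+2P+1$, and a piece of length $h$ multiplies $|z|$ by at most $2\kappa e^{ah}$. With \eqref{eq:periods}, this gives
\begin{align*}
1=|z(s+\Theta)|&\le c_4\,\Gamma^{2q\Theta/\min_iP_i}e^{-\lambda_1\Theta}|z(s)|\\
&\le c_4\,e^{-(\lambda_1-\lambda)\Theta/2},
\end{align*}
where $c_4$ does not depend on $\Theta$, $\vartheta$ or $\eta$. Choose $\Theta>(2q+6)W$ so large that the last expression is less than 1. This contradiction proves \eqref{eq:step}.
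\end{proof}

\begin{remark}
When the state of a component is small compared with its input, its sensors may accept false messages and lose their common phase. The budgets still hold, and \eqref{eq:step} needs no coordination in that case. If the state later dominates the input, Steps 1--4 restore the coordination.
\end{remark}

\subsection{Extension to Large Initial States}

The rules above are based on the linearization, so a second mechanism must bring the state near the origin. A small fixed deadband would do that. However, the rules may have a large overshoot, and the deadband could then keep interfering with them. We therefore alternate between a fine and a coarse deadband, and use (K) again to make the sensors switch together. This gives the main result of the paper.

\begin{theorem}
\label{thm:main}
Assume (A1) and (A2). Fix a budget, a rate $0<\lambda<\lambda^*$ and a level $c>0$. There are transmit-only triggers and $\eta>0$ such that the following hold for all clocks with drift at most $\eta$.
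\begin{enumerate}[label=(\roman*)]
\item The triggers attain the rate $\lambda$ for \eqref{eq:plant}.
\item If $x(0)\in S(c)$, the solution exists for all $t\ge0$ and $|z(t)|=O(e^{-\lambda t})$. The inter-transmission times of each sensor have a positive lower bound, and the schedule is admissible after a finite time.
\item If (A3) also holds, then (ii) holds for every $x(0)\in\R^n$, with one set of triggers.
\end{enumerate}
All bounds are uniform in the clocks and over compact sets of the stated initial states.
\end{theorem}

\begin{proof}
Each sensor applies the rules of Section~\ref{sec:design} to $x_i$. The instants that they prescribe are called \emph{requests}. A request is carried out unless the sensor's previous transmission was less than $T_i$ ago. In addition, a \emph{forced} transmission occurs whenever $|x_i-v_i|$ is at least the current deadband. The deadband is $E_1$ when $\theta_i\bmod R_i\in[0,T_f+4]$, and $E_0>E_1$ otherwise. These constants are chosen below.

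\emph{Local estimate.} There are $\rho>0$ and $M_1\ge1$, independent of the deadbands, with the following property. If $|z(s)|\le\rho$ and no forced transmission occurs in $(s+4,t)$, then
\begin{equation}
\|z\|_{s,t}\le M_1|z(s)|. \label{eq:local}
\end{equation}
Indeed, between $s+5+2g$ and $t$ the transmissions are exactly the requests. Lemma~\ref{lem:growth} before that time and Theorem~\ref{thm:robust} after it give
\begin{equation*}
\|z\|_{s,t'}\le M_0\big(|z(s)|+\|w\|_{s,t'}\big),\qquad s\le t'\le t,
\end{equation*}
for some $M_0\ge1$. Choose $\rho_0$ so that $|w|\le|z|/(2M_0)$ when all coordinates of $z$ are at most $\rho_0$ in absolute value. Set $M_1=2M_0$ and $\rho=\rho_0/(2M_1)$. As long as $|x|\le\rho_0$, all $|v_i|\le\rho_0$ too. So \eqref{eq:local} holds up to that time and gives $|x|\le\rho_0/2$. By continuity of $x$, it holds up to $t$.

\emph{Choice of constants.} Choose $E_0>0$ so that $\nabla V(x)F(x,v)<0$ when $V(x)=c$ and all $|x_i-v_i|\le E_0$. Under (A3), require also that $\gamma(\sqrt nE_0)\le|x|$ whenever $V(x)\ge c$. Put $\rho_1=\min\{\rho,E_0/(3M_1)\}$.

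Choose $c'\in(0,c)$ with $|x|\le\rho_1/3$ on $S(c')$. Choose $0<E_1<\min\{E_0,\rho_1/(3\sqrt n)\}$ so that $\nabla V(x)F(x,v)<0$ when $c'\le V(x)\le c$ and all $|x_i-v_i|\le E_1$. By compactness there is $T_f$ such that, if $x$ starts in $S(c)$ and all $|x_i-v_i|\le E_1$ for a time $T_f$, then $x\in S(c')$ at the end of that time. At that moment $|z|\le2|x|+\sqrt nE_1\le\rho_1$.

Choose $T_c>4$ with $2M_1\rho_1e^{-\lambda T_c}<E_1$. Finally, choose $R_i>T_f+T_c+4$ with reciprocals linearly independent over $\mathbb Q$.

\emph{Boundedness and dwell time.} For $t>0$ all $|x_i-v_i|\le E_0$, so $S(c)$ is forward invariant. Under (A3), $\dot V\le-\alpha(|x|)$ outside $S(c)$. In either case $|\dot x|$ is bounded along the solution. A request that is carried out comes at least $T_i$ (in local time) after the previous transmission. A forced transmission comes at least $E_1/\sup|\dot x|$ after it. This gives the lower bound on inter-transmission times and existence for all time. Under (A3), it also follows that $x$ enters $S(c)$ in a time that is bounded on compact sets of initial states.

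\emph{The forced transmissions stop.} By (K), within a bounded time after $x$ is in $S(c)$ there is a time $u$ at which all sensors switch to $E_1$ almost together. Precisely, if $\eta$ is small, three consecutive switches of each sensor $i$ occur at distance less than 2 from $u$, $u+T_f+4$ and $u+R_i$, respectively.

Put $s=u+T_f+2$. All deadbands equal $E_1$ on $[u+2,s]$, so $|z(s)|\le\rho_1$. All equal $E_0$ on $(s+4,s+T_c]$. Suppose that $t$ is the time of the first forced transmission after $s+4$. By \eqref{eq:local},
\begin{equation*}
|x_i(t)-v_i(t)|\le2M_1\rho_1e^{-\lambda(t-s)}\qquad\text{for all }i .
\end{equation*}
The right side is always less than $E_0$, and it is less than $E_1$ if $t\ge s+T_c$. This is a contradiction. Hence \eqref{eq:local} holds for all $t\ge s$, and eventually only requests are transmitted. This proves (ii) and (iii).

If $|z(0)|<\min\{\rho,E_1/(2M_1)\}$, then \eqref{eq:local} with $s=0$ rules out a first forced transmission altogether. This proves (i).
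\end{proof}

\begin{corollary}
\label{cor:equal}
Assume (A1) and (A2), and fix a budget. Compare arbitrary schemes with transmit-only triggers whose clocks have zero drift and arbitrary offsets. If $\lambda^*\le0$, neither class attains a positive rate. If $\lambda^*>0$, the supremum of the attainable rates is $\lambda^*$ for both.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and \ref{thm:main}.
\end{proof}

\begin{remark}
Triggers with a downlink lie between these two classes. So a downlink cannot raise the supremal rate, and cannot make exponential stabilization possible under a smaller budget. The corollary compares architectures. It does not rank the two particular designs in \cite{tc}.
\end{remark}

Assumption (A3) cannot be dropped from the global statement. The example below is related to the known sensitivity of nonlinear feedback to small measurement errors \cite{freeman}.

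\begin{theorem}
\label{thm:counter}
The system
\begin{equation*}
\dot x_1=-x_1,\qquad\dot x_2=-x_2+(x_1-v_1)^2x_2^3
\end{equation*}
satisfies (A1) and (A2), and has $\lambda^*=1$ for every budget. A centralized trigger makes it globally asymptotically stable, with inter-transmission times bounded below on compact sets of initial states. For any transmit-only triggers without Zeno behavior, some solution escapes in finite time.
\end{theorem}

\begin{proof}
Both the continuous-time loop and the linearization are $\dot x=-x$, which gives the first sentence. Let both sensors transmit at time 0, and again whenever $|x_1-v_1||x_2|\ge1/2$ or one time unit has passed. Then $|x_2|$ decays at rate at least $3/4$. The inter-transmission times are at least $\min\{1,1/(2|x_1(0)x_2(0)|)\}$.

Now take transmit-only triggers and $x_1(0)=v_1(0)=1$. Then $x_1=e^{-t}$, and the piecewise constant signal $v_1$ does not depend on $x_2(0)$. Neither does the positive number $I=\int_0^1e^{-2t}(x_1-v_1)^2\,dt$. Since
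\begin{equation*}
\frac{d}{dt}\big(e^{-2t}x_2^{-2}\big)=-2e^{-2t}(x_1-v_1)^2,
\end{equation*}
the solution escapes before time 1 if $x_2(0)^2>1/(2I)$.
\end{proof}

\section{Linear Time Invariant Systems}
\label{sec:lti}

Now let the loop be
\begin{equation}
\dot x=Ax+BKv+w,\qquad y=x+\nu, \label{eq:lti}
\end{equation}
where sensor $i$ measures and transmits $y_i$. No deadband is needed in this case.

\begin{theorem}
\label{thm:lti}
Fix a budget and $0<\lambda<\lambda^*$. There are transmit-only triggers and $M,\eta>0$ such that, for all clocks with drift at most $\eta$, all initial states and all $d=(w,\nu)$, the schedule is admissible and
\begin{equation*}
|z(t)|\le M\big(e^{-\lambda t}|z(0)|+\|d\|_{[0,t]}\big).
\end{equation*}
Multiplying $z(0)$ and $d$ by a nonzero scalar does not change the transmission times.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:robust} with $s=0$. The rules use the measurements only through the clicks and the leader's choice of index. Both are invariant under nonzero scaling.
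\end{proof}

The last statement is the scale invariance considered in \cite{tc}. For LTI systems the comparison also extends to long-run average inter-transmission times, with no uniformity required of the centralized scheme.

\begin{theorem}
\label{thm:average}
Let $T_i,r_i,\lambda>0$. Suppose that for each initial state of \eqref{eq:lti}, with $d=0$, some schedule has inter-transmission times at least $T_i$ for each sensor $i$ and satisfies
\begin{gather*}
\limsup_{t\to\infty}\frac{\#(\sigma_i\cap[0,t])}{t}<r_i\quad\text{for all }i,\\
\limsup_{t\to\infty}\frac{\ln|z(t)|}{t}<-\lambda .
\end{gather*}
Then there are $b_i$ such that the conclusions of Theorem~\ref{thm:lti} hold for the budget $(T_i,b_i,r_i)$ and the rate $\lambda$.
\end{theorem}

\begin{proof}
For a unit initial state, follow its schedule up to time $h-\max_iT_i$ and then stay silent until $h$. If $h$ is large, this piece has at most $r_ih$ transmissions of sensor $i$, and $|z(h)|<\frac12e^{-\lambda h}$ by Lemma~\ref{lem:growth}. The inequality persists for nearby initial states. So finitely many pieces, of length at most some $\bar h$, serve the whole unit sphere.

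From any state, concatenate such pieces according to the direction of the current state. Any interval meets at most two pieces that it does not contain. Hence the resulting schedule is admissible with $b_i=1+2r_i\bar h$. It follows that $\lambda^*\ge\lambda+(\ln2)/\bar h>\lambda$ for this budget.
\end{proof}

\section{Examples}
\label{sec:ex}

The first example shows that the optimum $\lambda^*$ can be out of reach of time-triggering. The second evaluates it for a system from \cite{tc}. In both, $\mathcal M(h)$ is the matrix of the linearized loop that takes $x$ at one transmission to $x$ at the next, a time $h$ later.

\subsection{Linear System Example}

For small $\epsilon>0$, consider
\begin{equation*}
\dot x_1=\epsilon x_1+x_2-\tfrac12v_1,\qquad\dot x_2=-x_1+\epsilon x_2 .
\end{equation*}
Take $T_i=T=\ln(3/2)/\epsilon$, $b_i=1$ and $r_i=1/T$. Only sensor 1 affects $x$. For $h\ge T$,
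\begin{align*}
\det\mathcal M(h)&=e^{2\epsilon h}\Big(1-\tfrac12\int_0^he^{-\epsilon t}\cos t\,dt\Big)\\
&\ge\tfrac94\Big(1-\tfrac12\big(\epsilon+\tfrac23\big)\Big)>1 .
\end{align*}
So no admissible schedule fixed in advance, periodic or not, makes all solutions converge to zero.

On the other hand, let a transmission occur at a unit vector $x$. As $\epsilon\to0$, the arc $\mathcal M(h)x$, $T\le h\le T+4\pi$, becomes uniformly close to a circle traversed twice. This circle has center $(0,x_1/2)$ and radius $\frac32|(x_1,x_2-x_1/2)|$, so it encloses the origin. The next transmission can therefore be placed on the line $x_1=x_2$.

Starting from $(1,1)$, the circle crosses this line at $-\varrho(1,1)$, where $\varrho^2+(\varrho+\frac12)^2=\frac{45}{16}$, that is, $\varrho\approx0.909$. For small $\epsilon$, each further transmission can thus reduce $|x|$ by a factor of $0.95$ or better. Letting sensor 2 transmit together with sensor 1, we get $\lambda^*>0$, and Theorem~\ref{thm:lti} applies.

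\subsection{Nonlinear System Example}

The nonlinear example of \cite{tc} is
\begin{equation*}
\dot x_1=x_2,\qquad\dot x_2=-x_2+x_1^3-v_1^3-5v_1-3v_2 .
\end{equation*}
It satisfies (A1) and (A2). For simultaneous transmissions,
\begin{equation*}
\mathcal M(h)=e^{\bar Ah}\big(I+\mathbf g(h)K\big),\qquad
\mathbf g(h)=\begin{bmatrix}h+1-e^h\\ e^h-1\end{bmatrix},
\end{equation*}
with $K=-[5\ \ 3]$. This matrix is singular when $2e^h=5h+1$, which happens at $h_1\approx0.392$ and $h_2\approx1.363$.

The range of $\mathcal M(h_1)$ is spanned by $\zeta=(4-5h_1,-5)$. The kernel of $\mathcal M(h_2)$ is spanned by $\mathbf g(h_2)$, whose coordinates have ratio $x_1/x_2\approx-0.53$. As $h$ goes from $0.4$ to $0.6$, this ratio for $\mathcal M(h)\zeta$ moves continuously from about $-0.41$ to about $-0.86$. Hence
\begin{equation*}
\mathcal M(h_2)\mathcal M(h_3)\mathcal M(h_1)=0\quad\text{for some }h_3\in(0.4,0.6).
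\end{equation*}
Four transmissions per sensor bring the linearization to rest. So $\lambda^*=\infty$ for $T_i=0.39$, $b_i=4$ and any $r_i>0$.

By Theorem~\ref{thm:main}, transmit-only sensors stabilize this system semi-globally at any prescribed exponential rate. After a finite transient, their inter-transmission times are at least $390$\,ms, with averages as long as desired. The averages reported in \cite{tc} are $4.2$ and $26.2$\,ms without a downlink, and $50.5$ and $31.1$\,ms with one. Those figures cover the first ten seconds and come with a monotonically decreasing Lyapunov function, which our triggers do not provide.

\section{Conclusions}
\label{sec:conc}

We have determined what a sensor gains from a receiver when the controller is fixed, each sensor has its own budget, and performance is measured by the local decay rate. Under (A1) and (A2) the gain in the supremal rate is zero, and a common time origin is not needed either. Sensors that influence one another in both directions can coordinate through the plant, and the others do not have to coordinate. For global stability without ISS, a receiver can be essential.

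The result does not cover transient performance. A probe has $(N+2)^q-1$ transmissions, and the constants $M$ and $1/\eta$ come from compactness arguments and can be enormous. It remains open how much listening helps when the overshoot or the disturbance gain is prescribed along with the rate. The case of a single budget shared by all sensors, and the effect of delays and packet losses, also remain open.

\end{document}
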